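\documentclass[aps,prl,twocolumn,superscriptaddress,floatfix]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{\textbf{Identifying physical concepts from a single uncalibrated bit}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Identifiability theorems in causal representation learning typically require a measurement that preserves the latent state, or at least its distribution. We show that Gibbs ensembles can be identified without this requirement. Suppose that at least $r+1$ controls, whose values are known and range over an open set, couple linearly to unknown polynomials in $r$ latent concepts, and that these polynomials have nondegenerate leading terms. Then the click rate of one generic binary detector, with unknown response and unknown noise, determines the joint distribution of the click and the coupled observables among all polynomial models with at most $r$ concepts. This holds up to a translation and modulo an explicit subspace of flat directions, which cannot be resolved. For sufficiently diverse Gaussian selection and a background with a density, $r+1$ controls identify the distribution of the concepts up to permutation, scaling and translation, whereas $r$ controls can fail. Among models of bounded degree, coefficients and tails, each identified moment of the observables can be estimated from a fixed number of settings, with a number of shots polynomial in the inverse accuracy.
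\end{abstract}

\maketitle

A measurement usually destroys most of the information in the state that it measures. A detector responds to a few degrees of freedom, adds noise and returns a coarse answer. When the relevant variables of a system are unknown, the detector cannot be calibrated against them either. Any programme for discovering physical variables from data must therefore ask whether the system can be separated from the instrument.

Causal representation learning (CRL) identifies latent variables by comparing environments~\cite{Hyvarinen2019,Khemakhem2020}. Rajendran \emph{et al.}~\cite{Rajendran2024} identified $r$ concepts from $r+2$ environments produced by Gaussian selection. Duffy \emph{et al.}~\cite{Duffy2026} removed a separation assumption from that theorem and applied the method to physical systems. Both theorems take the observation to be a noiseless injective function of the state. General frameworks that admit noise keep injectivity at the level of distributions~\cite{HuSchennach2008,Khemakhem2020,Squires2026,Yi2026}, which no measurement of a continuous variable with finitely many outcomes can satisfy. For binary observations, even linear mixing can be unidentifiable~\cite{Hyttinen2022}. In physics, a single probe spin is known to reveal a partition function or the distribution of a many-body observable~\cite{WeiLiu2012,XuDelCampo2019}, but its coupling to the system must be engineered and known.

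Here we replace injectivity with a property of physical experiments: the logarithm of a Boltzmann weight is linear in controls, such as inverse temperature and reduced fields, whose values the experimenter knows. We assume that the controls couple to polynomials in the concepts, but we do not assume that these polynomials are known. If there are more controls than concepts, the coupled observables obey an algebraic constraint. We prove that, under a rank condition, the existence of this unknown constraint suffices to calibrate a generic one-bit detector. The concepts may be dependent and may interact. To our knowledge, no earlier result identifies arbitrarily many continuous concepts and their couplings through a single unknown binary measurement. The price is that the controls must be swept over an open set, or over a small grid for approximate recovery.

\textit{Framework---}We describe system and instrument together by a joint distribution. Environments reweight the concepts and leave the instrument unchanged.

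\emph{Setup---}A \emph{model} consists of a polynomial map $F:\RR^r\to\RR^q$ and a joint law $\mathbb P_0$ for concepts $c\in\RR^r$ and a record $x$ in any measurable space. At control setting $\kappa\in\RR^q$ the law is
\begin{equation}\label{eq:model}
 d\mathbb P_\kappa=\frac{e^{\kappa\cdot\Phi}}{Z(\kappa)}\,d\mathbb P_0,\qquad \Phi=F(c).
\end{equation}
The settings range over a convex open set $\mathcal K\ni0$, however small, on which $Z$ is finite. We write $\langle\cdot\rangle_\kappa$ for averages and call $\Phi$ the \emph{conjugate observables}. Only $\kappa$ and $x$ are observed.

Any event $\mathsf A$ defines a binary detector with response $g(u)=\mathbb P_0(x\in\mathsf A\mid c=u)$. Its click rate is
\begin{equation}\label{eq:rate}
 R(\kappa)=\frac{Y(\kappa)}{Z(\kappa)},\qquad Y(\kappa)=\langle g(c)\,e^{\kappa\cdot\Phi}\rangle_0 .
\end{equation}
The record may consist of this bit alone.

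Let $V\subset\CC^q$ be the common zero set of all polynomial relations among the components of $F$. Its dimension is the maximal rank of $DF$, which we call the \emph{rank} of the model. The rank never exceeds the number of concepts. The \emph{flat directions}
\begin{equation}\label{eq:flat}
 L=\{\eta\in\RR^q: V+\eta=V\}
\end{equation}
form a linear subspace, and $\pi$ denotes the orthogonal projection onto $L^\perp$. Unless $V$ is a cylinder, $\pi$ is the identity. We use two assumptions on the true model.

\smallskip
\noindent(A1) We have $q>r$. After an invertible linear change of controls, the components $F_i$ have degrees $d_i\ge1$, their top-degree parts $f_i$ are linearly independent, and $Df$ has rank $r$ at some point.

\smallskip
\noindent(A2) The law of $c$ is not concentrated on the zero set of a nonzero polynomial.
\smallskip

We make the change of controls in (A1) once and for all. Linear independence of the $f_i$ can always be arranged when $1,F_1,\ldots,F_q$ are linearly independent. Under (A1) the model has rank $r$.

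Some condition on the detector is needed, since a constant response carries no information. Choose multi-indices $\alpha_1,\alpha_2,\ldots$ such that the monomials $F^{\alpha_j}$ form a basis of the algebra $\RR[F_1,\ldots,F_q]$, and define the \emph{detector moments}
\begin{equation}\label{eq:moments}
 y_j=\langle g(c)\,\Phi^{\alpha_j}\rangle_0 .
\end{equation}
Let $k_0$ be the countable field generated by the coefficients of $F$ and the moments $\langle\Phi^\alpha\rangle_0$. We call the detector \emph{generic} if the $y_j$ satisfy no nonzero polynomial equation with coefficients in $k_0$. An arbitrarily small random imperfection ensures this.

\begin{proposition}[Almost every detector is generic]\label{prop:generic}
Assume (A2). Let $g_0:\RR^r\to[0,1]$ be measurable and let $0<\epsilon<1$. Let $z_1,z_2,\ldots$ enumerate $\mathbb Q^r$, and let $t_1,t_2,\ldots$ be independent and uniform on $[0,1]$. Then
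\begin{equation}
 g(u)=(1-\epsilon)g_0(u)+\epsilon\sum_{l\ge1}2^{-l}t_l\,e^{-|u-z_l|^2}
\end{equation}
is generic with probability one.
\end{proposition}

Our main result follows. All proofs are in the Appendix.

\begin{theorem}[Identification from one bit]\label{thm:main}
Suppose that the true model satisfies (A1) and that some event defines a generic detector. Consider any second model of rank at most $r$, with a polynomial map $\widetilde F$ of any degree and any joint law of concepts and record. If the two models give the same law of $x$ for every $\kappa\in\mathcal K$, then the second has rank $r$, and there is $a\in\RR^q$ such that $\widetilde V=V+a$ and
\begin{equation}\label{eq:main}
 (\pi\widetilde\Phi,\,x)\eqd(\pi(\Phi+a),\,x)
 \quad\text{at every }\kappa\in\mathcal K .
\end{equation}
Conversely, adding to $\Phi$ any independent bounded random vector with values in $L$ gives a model of rank $r$ with the same observed laws.
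\end{theorem}

Thus the law of a combination $\theta\cdot\Phi$ is identified up to a shift exactly when $\theta\perp L$. The number of concepts is identified as the smallest rank that fits the data. Once a single bit of the record is generic, Eq.~\eqref{eq:main} also gives the posterior law of $\pi\Phi$ given the entire record, with no condition on the rest of the instrument.

The difficulty is that Eq.~\eqref{eq:rate} is unchanged when $Y$ and $Z$ are multiplied by a common factor $\lambda(\kappa)$. A spectator system that feels the controls but not the detector produces such a factor. The same ambiguity arises in multichannel blind deconvolution~\cite{Xu1995} and in recovering partition functions from averages~\cite{Sinclair2014}, where it is removed by coprimality of polynomials. Here $Y$ and $Z$ are Laplace transforms of unknown measures. We use the fact that each polynomial relation $p(\Phi)=0$ gives the differential equations $p(\partial)Z=p(\partial)Y=0$. The second model obeys unknown equations of the same kind, and we show that $\lambda$ can reconcile the two sets only through a translation and a factor along $L$.

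\textit{Gaussian selection---}The couplings of Refs.~\cite{Rajendran2024,Duffy2026} are
\begin{equation}\label{eq:gauss}
 F(u)=Bu-\tfrac12Mu^{\odot2},\qquad M,B\in\RR^{q\times r},
\end{equation}
where $u^{\odot2}=(u_1^2,\ldots,u_r^2)$. For $q=r+1$, their $r+2$ environments correspond to $\kappa=0$ and the coordinate vectors. Intermediate settings interpolate between the logarithmic selection weights. The diversity condition of those papers is
\begin{equation}\label{eq:diverse}
 \rank M=r,\quad \exists\,v\in\ker M^\top:\ (B^\top v)_i\ne0\ \ \forall i.
\end{equation}

\begin{corollary}[Individual concepts from $r+1$ controls]\label{cor:gauss}
Let $q=r+1$, let $F$ satisfy \eqref{eq:gauss} and \eqref{eq:diverse}, and let $c$ have a density. Suppose that some event defines a generic detector. Any second model of the form \eqref{eq:gauss} with at most $r$ concepts and the same observed laws on $\mathcal K$ has exactly $r$ concepts, and
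\begin{equation}\label{eq:concepts}
 (\widetilde c,\,x)\eqd(PDc+t,\,x)\quad\text{at every }\kappa\in\mathcal K
\end{equation}
for a fixed permutation matrix $P$, invertible diagonal matrix $D$ and vector $t$. If instead $q=r$ and $\rank M=r$, there are background densities for which \eqref{eq:concepts} fails for every instrument, even when $F$ is known.
\end{corollary}

If the concepts are functions of $x$ in both models, Eq.~\eqref{eq:concepts} says that $\widetilde c(x)=PDc(x)+t$ almost surely, which is the ambiguity found in Ref.~\cite{Duffy2026}. One bit cannot reveal the value of $c$ in an individual shot. It does reveal the distribution of $c$, its dependence on the controls and the response of the detector.

\textit{Closed-form estimation---}When each concept has its own field and its own stiffness, the calibration can be written down explicitly. Neither genericity nor (A2) is then needed.

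\begin{proposition}[Concept means from click rates]\label{prop:formula}
Let $\kappa=(h,s)\in\RR^{2r}$ and $\kappa\cdot\Phi=\sum_i(h_ic_i-s_ic_i^2/2)$. For every background and every detector,
\begin{equation}\label{eq:formula}
 \langle c_i\rangle_\kappa\,\partial_{h_i}R=-\partial_{s_i}R-\tfrac12\partial_{h_i}^2R .
\end{equation}
If no $\partial_{h_i}R$ vanishes identically, then $R$ determines the joint law of $c$ and the click among models with these couplings.
\end{proposition}

\textit{Finitely many environments---}Theorem~\ref{thm:main} uses a continuum of settings, but each moment depends on only finitely many response coefficients. Take $x\in\{0,1\}$ and put $\Psi=\pi(\Phi-\langle\Phi\rangle_0)$. The \emph{moments up to order $n$} are the numbers $\langle\Psi^\alpha\rangle_0$ and $\langle x\Psi^\alpha\rangle_0$ with $|\alpha|\le n$.

\begin{theorem}[Finite and stable recovery]\label{thm:finite}
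Fix $F$ and a law of $c$ satisfying (A1) and (A2), and fix integers $n,d\ge1$. There are an integer $N$, an exponent $\gamma>0$ and a nonzero polynomial $\Delta$ over $k_0$ in finitely many detector moments with the following properties. Let the true detector satisfy $\Delta\ne0$, and consider second models with $r$ concepts and $\deg\widetilde F\le d$.

(i) If $R$ and $\widetilde R$ have the same derivatives at $0$ up to order $N$, the moments up to order $n$ agree.

(ii) Suppose that the coefficients of $\widetilde F$ are at most $\Lambda$ in modulus and that $\langle e^{(|\widetilde c|+|\widetilde\Phi|)/\Lambda}\rangle_0\le\Lambda$. If $|\widetilde R-R|\le\epsilon\le\epsilon_0$ on the grid $\epsilon^{1/(N+1)}\{0,\ldots,N\}^q$, the moments up to order $n$ differ by at most $C\epsilon^\gamma$. Here $C$ and $\epsilon_0>0$ depend only on the true model and on $n,d,\Lambda$.
\end{theorem}

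The detectors with $\Delta\ne0$ form an open set in the uniform norm, and this set is dense by Proposition~\ref{prop:generic}. By Hoeffding's inequality, $O(\epsilon^{-2}\log\beta^{-1})$ shots estimate all $(N+1)^q$ click rates to within $\epsilon/2$ with probability $1-\beta$. Part (ii) then applies to any model in the class that fits the observed frequencies to within $\epsilon/2$. The number of shots is therefore polynomial in the inverse accuracy, and the number of settings does not grow. We do not obtain explicit values for $N$, $\gamma$ or $C$.

\textit{Statistical mechanics---}Reference~\cite{Duffy2026} studies the order parameters of the Ising and XY models numerically, using complete spin configurations. Our results give designs in which one bit provably suffices.

Consider a finite Ising ferromagnet with magnetisation $\phi$, a field $h$ and a harmonic restraint $s$ on $\phi$, as in umbrella sampling~\cite{Torrie1977}. Let the detector read one spin, with two unknown error rates whose sum is not one. At $s=0$ that spin has strictly positive covariance with $\phi$ by the FKG inequality~\cite{FKG1971}, so $\partial_hR\ne0$. Proposition~\ref{prop:formula} then gives the whole distribution of $\phi$, and hence $\langle|\phi|\rangle$, at every positive temperature.

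For a finite XY model, let $c=(H,\phi)$ consist of the energy and one component of the magnetisation. Varying inverse temperature, field and restraint gives $\Phi=(-H,\phi,-\phi^2/2)$. Assumption (A1) holds, and $L$ is the energy axis. By Theorem~\ref{thm:main}, a generic bit determines the distribution of $\phi$ throughout the sweep, up to one common shift, without knowledge of $F$. It does not determine the distribution of the energy. If the restraint is omitted, every direction is flat and neither distribution is identified.

\textit{Interacting order parameters---}The couplings need not be additive. For two concepts with $\Phi=(c_1,c_2,c_1^2c_2^2)$, or any invertible linear recombination of these, (A1) holds and $L=0$. Three controls and one generic bit determine the joint law of $\Phi$ up to translation.

\textit{Conclusion---}For Gibbs ensembles with nondegenerate polynomial couplings, one more control than there are concepts can take the place of an invertible measurement. A generic binary detector then identifies the distribution of the conjugate observables up to translation and flat directions. The theory assumes known control values, an instrument that the controls do not disturb, and rival models that are themselves polynomial. It allows quantum measurements on states prepared from classical parameters, but it does not cover noncommuting perturbations of a quantum Hamiltonian. That extension, and an efficient estimator for unknown $F$, remain open.

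\onecolumngrid
\vspace{2em}
\begin{center}
\textbf{\large Appendix}
\end{center}
\vspace{1em}
\twocolumngrid
\appendix

\section*{Proof of Theorem~\ref{thm:main}}

\noindent\textit{Proof strategy.} A second model supplies a factor $\lambda$ such that $\lambda Z$ and $\lambda Y$ solve its differential equations. Genericity lets us vary $Y$ while keeping $Z$ and both sets of equations fixed. We implement the variations by derivations of the field $\CC$, so the second model need not depend regularly on the detector. Two variations of $Y$ by plane waves with wave vectors in $V$ produce, at second order, a wave at the sum of the two vectors. Such sums fill more than $r$ dimensions, which is too many for either model. The response of $\lambda$ to each wave must therefore vanish. It follows that $\lambda$ turns every plane wave of the first model into a solution of the second, and this determines $\lambda$. The use of interacting waves is borrowed from inverse problems for nonlinear equations~\cite{KLU2018}. The argument below is algebraic and uses no result from that theory.

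\medskip
\noindent\textit{Notation.} For a linear functional $y$ on $\CC[F]$, form the series
\begin{equation}
 \sum_\alpha y(F^\alpha)\,\kappa^\alpha/\alpha!\ \in\ \CC[[\kappa]].
\end{equation}
Let $\mathcal S_F$ be the space of these series. The numbers $y_j=y(F^{\alpha_j})$ are free coordinates on it. It contains the Taylor series of $Z$ and $Y$, and every plane wave $e^{\kappa\cdot F(u)}$. It is annihilated by $p(\partial)$ for every $p$ in the ideal $I=\{p:p(F)=0\}$ of $V$. The varieties $V$ and $\widetilde V$ are irreducible, being closures of images of affine spaces.

For $\eta\in\CC^q$ we have
\begin{equation}\label{eq:stab}
 V+\eta\subset V\ \Leftrightarrow\ V+\CC\eta=V\ \Leftrightarrow\ (\eta\cdot\nabla)I\subset I .
\end{equation}
Indeed, under the first condition the polynomial $t\mapsto p(\xi+t\eta)$, for $p\in I$ and $\xi\in V$, vanishes at all positive integers and hence identically. The second equivalence is Taylor's formula. The last condition is a linear system over $k_0$. Its solutions therefore form the complexification $L_\CC$ of $L$, and $\pi$ has entries in $k_0$.

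Let $K$ be the fraction field of $\CC[[\kappa]]$, and let $\mathcal D$ be the ring of operators $A=\sum_\alpha a_\alpha\partial^\alpha$ with $a_\alpha\in K$. Write $A(\xi)=\sum_\alpha a_\alpha\xi^\alpha\in K[\xi]$. If $A(F(u))=0$ in $K[u]$, then $A$ is a $K$-linear combination of operators $p(\partial)$ with $p\in I$, so it annihilates $\mathcal S_F$.

Give $\xi_i$ weight $d_i$. Let $\ord A$ be the weighted degree of $A(\xi)$ and $\sigma_A(\xi)$ its top part. Since $d_i\ge1$, we have $\sigma_{AA'}=\sigma_A\sigma_{A'}$ and $\ord[A,A']\le\ord A+\ord A'-1$. Call $A$ \emph{elliptic} if $\sigma_A(f(u))\ne0$ in $K[u]$.

The first lemma is a standard Ore property~\cite{Li1996}. We include its short proof.

\begin{lemma}\label{lem:ore}
If $E$ is elliptic and $A\in\mathcal D$, then $E'A=GE$ for some elliptic $E'$ and some $G\in\mathcal D$.
\end{lemma}

\begin{proof}
Let $\mathfrak a=\mathcal DA+\mathcal DE$. As $K[\xi]$ is Noetherian, there are $G_1,\ldots,G_l\in\mathfrak a$ whose top parts generate all top parts of elements of $\mathfrak a$. By induction on the order, every $X\in\mathfrak a$ equals $\sum_iX_iG_i$ with $\ord X_i\le\ord X$. Writing each $G_i$ in terms of $A$ and $E$ gives $X\equiv UA$ modulo $\mathcal DE$, where $\ord U\le\ord X+C$ and $C$ is independent of $X$.

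Let $X_k$ be the $k$-fold commutator $[E,[E,\ldots,A]]$. Then $E^kA\equiv X_k$ modulo $\mathcal DE$, so $X_k\in\mathfrak a$. Also $\ord X_k\le\ord A+k\ord E-k$. For large $k$ the corresponding $U$ has order less than $k\ord E$. Then $E'=E^k-U$ is elliptic and $E'A\in\mathcal DE$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Assume (A1). Let $Y\in\mathcal S_F$ have coordinates $y_j\in\CC$ that are algebraically independent over $k_0$. Let $\widetilde F$ be a complex polynomial map of rank at most $r$. Suppose that $\lambda\in\CC[[\kappa]]$ satisfies $\lambda(0)=1$ and
\begin{equation}
 \lambda Z\in\mathcal S_{\widetilde F},\qquad \lambda Y\in\mathcal S_{\widetilde F}.
\end{equation}
Put $a=\nabla\lambda(0)$. Then $\widetilde V=V+a$, and $(\theta\cdot\partial)(e^{-a\cdot\kappa}\lambda)=0$ for every $\theta\in L^\perp$.
\end{lemma}

\begin{proof}
\emph{Step 1: Construct the variations.} Let $k_1$ be the field obtained by adjoining the coefficients of $\widetilde F$ to $k_0$. Let $\mathcal T$ be the complex vector space of derivations $\CC\to\CC$ that vanish on $k_1$. Acting on coefficients, each $\delta\in\mathcal T$ is a derivation of $\CC[[\kappa]]$, and $\delta Z=0$. Every $F^\alpha$ is a $k_1$-linear combination of the $F^{\alpha_j}$. Hence $\delta$ maps the element of $\mathcal S_F$ with coordinates $(y_j)$ to the element with coordinates $(\delta y_j)$. In the same way it preserves $\mathcal S_{\widetilde F}$.

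The functions $\mathcal T\to K$ form a left $\mathcal D$-module, with operators acting on values. We use its elements
\begin{equation}
 dY:\delta\mapsto\delta Y,\qquad d\lambda:\delta\mapsto\delta\lambda .
\end{equation}
We claim that, for $A\in\mathcal D$,
\begin{equation}\label{eq:ann}
 A\,dY=0\quad\Longleftrightarrow\quad A(F(u))=0\ \text{ in }K[u].
\end{equation}
The implication from right to left holds because $\delta Y\in\mathcal S_F$.

For the other direction, note that $k_1$ has finite transcendence degree over $k_0$. After finitely many $y_j$ are discarded, the rest are therefore algebraically independent over $k_1$. In characteristic zero, derivations can take arbitrary values on an algebraically independent set. Thus $\{\delta Y:\delta\in\mathcal T\}$ has finite codimension in $\mathcal S_F$.

If $A\,dY=0$, it follows that $A\mathcal S_F$ is finite dimensional over $\CC$. Together with the coefficients of $A$, it generates a field $K'$ of finite transcendence degree over $\CC$. Suppose that $A(F(u))\ne0$ in $K[u]$. Since $Ae^{\kappa\cdot F(u)}=A(F(u))e^{\kappa\cdot F(u)}$, the field $K'$ contains $e^{\kappa\cdot F(u)}$ for all $u\in\CC^r$ outside a proper algebraic set. These vectors $F(u)$ form an uncountable set, so infinitely many of them are linearly independent over $\mathbb Q$. The corresponding exponentials are algebraically independent over $\CC$, because distinct monomials in them are distinct plane waves. This contradiction proves \eqref{eq:ann}.

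\emph{Step 2: Find an equation for the second variation.} Put $R=Y/Z$. The product rule and $\delta Z=\delta'Z=0$ give
\begin{equation}\label{eq:second}
\begin{split}
 \delta\lambda\,\delta'Y+\delta'\lambda\,\delta Y
 ={}&\delta\delta'(\lambda Y)-R\,\delta\delta'(\lambda Z)\\
 &-\lambda\,\delta\delta'Y .
\end{split}
\end{equation}
The right side lies in $\mathcal W=\mathcal S_{\widetilde F}+R\,\mathcal S_{\widetilde F}+\lambda\,\mathcal S_F$.

The map $(u,u')\mapsto f(u)+f(u')$ has rank at least $r+1$ somewhere. Otherwise, fix $u$ with $\rank Df(u)=r$. The range of every $Df(u')$ would lie in that of $Df(u)$, a proper subspace because $q>r$. A nontrivial linear combination of the $f_i$ would then be constant, and so zero, contrary to (A1). After relabelling, the first $r+1$ components of $f(u)+f(u')$ are therefore algebraically independent over $\CC$, and hence over $K$.

Consider operators $Q\in\mathcal D$ that involve only $\partial_1,\ldots,\partial_{r+1}$ and have ordinary order at most $N$. They have $\binom{N+r+1}{r+1}$ coefficients. Such a $Q$ annihilates $\mathcal W$ if
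\begin{equation*}
 Q(\widetilde F)=0,\qquad (Q\circ R)(\widetilde F)=0,\qquad (Q\circ\lambda)(F)=0 .
\end{equation*}
These conditions are $K$-linear in the coefficients. Their number is $O(N^r)$, since polynomials of degree at most $N$ on a variety of dimension at most $r$ span a space of dimension $O(N^r)$. For large $N$ there is a nonzero solution $Q$. It satisfies
\begin{gather}
 \sigma_Q\bigl(f(u)+f(u')\bigr)\ne0\quad\text{in }K[u,u'],\label{eq:Qsymbol}\\
 Q(\delta\lambda\,\delta'Y+\delta'\lambda\,\delta Y)=0\quad(\delta,\delta'\in\mathcal T).\label{eq:Qkills}
\end{gather}

\emph{Step 3: Separate the two variations.} Define finitely many operators $Q_j\in\mathcal D$ by the expansion
\begin{equation}\label{eq:Qj}
 Q\bigl(\xi+F(u')\bigr)=\sum_{j\le J}Q_j(\xi)\,F(u')^{\alpha_j}.
\end{equation}
For $\chi\in K$ and $\psi\in\mathcal S_F$, the Leibniz rule gives $Q(\chi\psi)=\sum_j(Q_j\chi)\,\partial^{\alpha_j}\psi$. With $e_j=\partial^{\alpha_j}dY$, Eq.~\eqref{eq:Qkills} becomes
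\begin{equation}\label{eq:sym}
 \sum_j\bigl[(Q_jd\lambda)(\delta)\,e_j(\delta')+(Q_jd\lambda)(\delta')\,e_j(\delta)\bigr]=0 .
\end{equation}
By \eqref{eq:ann} the functions $e_j$ are linearly independent over $K$. We can therefore choose $\delta'_1,\ldots,\delta'_J$ that make the matrix $e_j(\delta'_i)$ invertible. Using these in \eqref{eq:sym} expresses each $Q_jd\lambda$ as a $K$-linear combination of $e_1,\ldots,e_J$. Substituting back and using independence once more gives
\begin{equation}\label{eq:anti}
 Q_j\,d\lambda=\sum_iT_{ij}\,\partial^{\alpha_i}dY,\qquad T_{ij}=-T_{ji}\in K .
\end{equation}

Give each component of $u'$ weight one. The top part of \eqref{eq:Qj} is then $\sigma_Q(\xi+f(u'))$. By \eqref{eq:Qsymbol}, the coefficient of some monomial in $u'$ in this top part is nonzero at $\xi=f(u)$. Let $E(\xi)$ be the coefficient of the same monomial in the whole of \eqref{eq:Qj}. The operator $E$ is elliptic, and it is a complex linear combination of the $Q_j$. By \eqref{eq:anti},
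\begin{equation}\label{eq:E}
 E\,d\lambda=E_0\,dY\quad\text{for some }E_0\in\mathcal D .
\end{equation}

\emph{Step 4: Define the response of $\lambda$ to one wave.} Let $\mathcal F=K(u)((\hbar))$ be the field of formal Laurent series in $\hbar$. Let $\mathcal D$ act on it with $\partial_i$ acting as
\begin{equation}
 \partial/\partial\kappa_i+F_i(u/\hbar)=\hbar^{-d_i}\bigl(f_i(u)+O(\hbar)\bigr).
\end{equation}
These operators commute and obey the product rule with respect to $K$, so the action is well defined. It is the action on the amplitude of the wave $e^{\kappa\cdot F(u/\hbar)}$. An operator $A$ acts as $\hbar^{-\ord A}(\sigma_A(f(u))+O(\hbar))$. Solving order by order shows that elliptic operators act bijectively. Moreover $A\cdot1=A(F(u/\hbar))$, so \eqref{eq:ann} says that $A\,dY=0$ exactly when $A\cdot1=0$.

Let $\mu\in\mathcal F$ be the solution of $E\cdot\mu=E_0\cdot1$. We claim that, for all $A,A_0\in\mathcal D$,
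\begin{equation}\label{eq:transfer}
 A\,d\lambda=A_0\,dY\quad\Longrightarrow\quad A\cdot\mu=A_0\cdot1 .
\end{equation}
Take $E'A=GE$ from Lemma~\ref{lem:ore}. By \eqref{eq:E},
\begin{equation*}
 E'A_0\,dY=GE\,d\lambda=GE_0\,dY .
\end{equation*}
Hence $E'A_0\cdot1=GE_0\cdot1=GE\cdot\mu=E'A\cdot\mu$. Cancelling the elliptic operator $E'$ proves the claim.

\emph{Step 5: Show that the response vanishes.} Let $\mathcal D$ act on $K(u,u')((\hbar))$ with $\partial_i$ acting as $\partial/\partial\kappa_i+F_i(u/\hbar)+F_i(u'/\hbar)$. Denote this action by $*$. Equations \eqref{eq:Qj}, \eqref{eq:anti} and \eqref{eq:transfer} give
\begin{equation}
\begin{split}
 Q*\mu(u)&=\sum_j(Q_j\cdot\mu)(u)\,F(u'/\hbar)^{\alpha_j}\\
 &=\sum_{i,j}T_{ij}\,F(u/\hbar)^{\alpha_i}F(u'/\hbar)^{\alpha_j}.
\end{split}
\end{equation}
The action is symmetric in $u$ and $u'$, while the last expression is antisymmetric. Therefore $Q*(\mu(u)+\mu(u'))=0$. By \eqref{eq:Qsymbol}, the action of $Q$ multiplies leading coefficients by a nonzero element, so it is injective. Thus $\mu(u)=-\mu(u')$. Every coefficient of $\mu$ is then independent of $u$ and equal to its own negative, so $\mu=0$.

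\emph{Step 6: Determine $\lambda$.} Let $\widetilde p$ vanish on $\widetilde V$. Since $\delta(\lambda Y)\in\mathcal S_{\widetilde F}$ for every $\delta$,
\begin{equation*}
 (\widetilde p(\partial)\circ Y)\,d\lambda=-(\widetilde p(\partial)\circ\lambda)\,dY .
\end{equation*}
By \eqref{eq:transfer} and $\mu=0$, we obtain $\widetilde p(\partial+F(u))\lambda=0$ identically in $u$. Hence
\begin{equation}\label{eq:shifted}
 \widetilde p(\partial+\xi)\,\lambda=0\qquad(\xi\in V).
\end{equation}
As $\lambda\ne0$, the polynomials $\widetilde p(\,\cdot+\xi)$ generate a proper ideal. By the Nullstellensatz they have a common zero $a'$, which means that $V+a'\subset\widetilde V$. Since $\widetilde V$ is irreducible and $\dim\widetilde V\le r=\dim V$, we get $\widetilde V=V+a'$.

Put $\lambda_0=e^{-a'\cdot\kappa}\lambda$. Equation \eqref{eq:shifted} now reads $p(\partial+\xi)\lambda_0=0$ for all $p\in I$ and $\xi\in V$. Write $V=V'\times L_\CC$, with $V'$ in the complexification of $L^\perp$. In the polynomial ring of that complexification, let $\mathfrak m$ be the ideal of the origin. Let $\mathfrak b\subset\mathfrak m$ be generated by the polynomials $p(\,\cdot+\xi)$, where $p$ vanishes on $V'$ and $\xi\in V'$. The operators associated with $\mathfrak b$ annihilate $\lambda_0$.

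A zero $\eta$ of $\mathfrak b$ satisfies $V'+\eta\subset V'$, so $\eta=0$ by \eqref{eq:stab}. Thus $\mathfrak m^k\subset\mathfrak b$ for some $k$. A vector annihilated by the linear parts $\nabla p(\xi)$ of all the generators is also zero, by the last condition in \eqref{eq:stab}. Thus $\mathfrak m=\mathfrak b+\mathfrak m^2$, and iteration gives $\mathfrak m=\mathfrak b+\mathfrak m^k=\mathfrak b$. This proves that $(\theta\cdot\partial)\lambda_0=0$ for $\theta\in L^\perp$. Evaluating at $\kappa=0$ gives $a-a'\in L_\CC$, so both conclusions hold with $a$ in place of $a'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\lambda=\widetilde Z/Z$ is real analytic on $\mathcal K$, and $\lambda(0)=1$. For an event $\mathsf B$ put $Z_{\mathsf B}(\kappa)=\langle\mathbf 1_{x\in\mathsf B}\,e^{\kappa\cdot\Phi}\rangle_0$. Equality of the observed laws means that $\widetilde Z_{\mathsf B}=\lambda Z_{\mathsf B}$ for every $\mathsf B$. Taking the certain event and the generic event shows that the Taylor series at $0$ satisfy the hypotheses of Lemma~\ref{lem:rigid}. Hence $\widetilde V=V+a$ with $a$ real, and the second model has rank $r$.

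By analyticity, $\lambda(\kappa+\theta)=e^{a\cdot\theta}\lambda(\kappa)$ for every $\kappa\in\mathcal K$ and all small $\theta\in L^\perp$. Therefore
\begin{equation}
 \frac{\widetilde Z_{\mathsf B}(\kappa+\theta)}{\widetilde Z(\kappa)}
 =e^{a\cdot\theta}\,\frac{Z_{\mathsf B}(\kappa+\theta)}{Z(\kappa)} .
\end{equation}
The two sides are the Laplace transforms of $\pi\widetilde\Phi$ and $\pi(\Phi+a)$ at setting $\kappa$, restricted to the event $x\in\mathsf B$. A finite measure is determined by its Laplace transform near the origin, which gives \eqref{eq:main}.

For the converse, let $\eta$ be the added vector. Take $(c,\eta)$ as concepts and $F(c)+\eta$ as conjugate observables. The associated variety is still $V$, so the rank is $r$. Every $Z_{\mathsf B}$ is multiplied by the same factor $\langle e^{\kappa\cdot\eta}\rangle_0$, which cancels from the law of $x$.
\end{proof}

\section*{Proof of Corollary~\ref{cor:gauss}}

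We adapt the stationary-point method of Ref.~\cite{Duffy2026} so that it uses only the hypersurface $V$.

\begin{proof}
Multiplying $F$ by $[M\ v]^{-1}$ gives top parts proportional to $u_1^2,\ldots,u_r^2$ and $v^\top Bu$. So (A1) holds, and Theorem~\ref{thm:main} applies. The second model therefore has $r$ concepts, and $\widetilde V=V+a$. Write $m_i,b_i$ for the columns of $M,B$.

\emph{Step 1: Show that $L=0$ and that $F$ is generically injective.} If $w\in\CC^{r+1}$ has all $w\cdot m_i\ne0$, then $w\cdot F$ has exactly one stationary point. The point and the stationary value are
\begin{equation}
 u_i(w)=\frac{w\cdot b_i}{w\cdot m_i},\qquad
 S(w)=\sum_i\frac{(w\cdot b_i)^2}{2\,w\cdot m_i}.
\end{equation}
As $w\to v$, every $|u_i(w)|$ diverges. Near $v$, the gradient of $u_i(w)$ is a nonzero multiple of $m_i-b_i/u_i(w)$, so these gradients are linearly independent. Hence $w\mapsto u(w)$ has Zariski-dense image.

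It follows that there is a nonempty Zariski-open set $W$ of vectors $w$ for which $DF(u(w))$ has rank $r$, and $F(u(w))$ is a smooth point of $V$ lying in the image of $\widetilde F-a$. The tangent space of $V$ at this point is $\{\eta:w\cdot\eta=0\}$. It contains $L$ for every $w\in W$, so $L=0$.

At any preimage of $F(u(w))$, the derivative $DF$ maps into that tangent space. The preimage is therefore stationary for $w\cdot F$ and equals $u(w)$. The set $u(W)$ contains a nonempty Zariski-open set $U$, and $F^{-1}(F(u))=\{u\}$ for all $u\in U$.

\emph{Step 2: Compare the couplings.} For the same reason, a preimage of $F(u(w))$ under $\widetilde F-a$ is stationary for $w\cdot\widetilde F$. If $\widetilde m_i=0$, this forces $w\cdot\widetilde b_i=0$ on $W$. Then $\widetilde b_i=0$, contradicting rank $r$. So every $\widetilde m_i$ is nonzero, and
\begin{equation}
 \widetilde S(w)=S(w)+w\cdot a
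\end{equation}
as rational functions. By \eqref{eq:diverse}, the $r$ hyperplanes $w\cdot m_i=0$ are distinct and $b_i$ is not a multiple of $m_i$. Thus $S$ has a pole along each of them. After relabelling, $\widetilde m_i=s_im_i$ with $s_i\ne0$.

Comparing residues gives $(w\cdot\widetilde b_i)^2=s_i(w\cdot b_i)^2$ whenever $w\cdot m_i=0$. Taking $w=v$ shows that $s_i>0$. Hence there are real $\rho_i\ne0$ and $\tau_i$ with
\begin{equation}
 \widetilde m_i=\rho_i^2m_i,\qquad \widetilde b_i=\rho_i(b_i-\tau_im_i).
\end{equation}
With $\rho=\operatorname{diag}(\rho_i)$, this says that $\widetilde F(u)=F(\rho u+\tau)-F(\tau)$. Since $L=0$, we have $a=-F(\tau)$.

\emph{Step 3: Recover the concepts.} Equation \eqref{eq:main} now gives $(F(\rho\widetilde c+\tau),x)\eqd(F(c),x)$. Because $c$ has a density, both first components lie almost surely in the Borel set $F(U\cap\RR^r)$. Every point of this set has a unique preimage, which depends measurably on the point. Thus $(\rho\widetilde c+\tau,x)\eqd(c,x)$, which is \eqref{eq:concepts}.

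\emph{Step 4: Show that $r$ controls can fail.} Let $q=r$ and $\rank M=r$. Then $F$ is a diffeomorphism on some open set $O$. Choose a small closed ball $O_1\subset O$ and a vector $\eta_0$ such that $F(O_1)+\eta_0$ lies in $F(O)$ and is disjoint from $F(O_1)$. Let $c$ be uniform on $O_1$, and let an independent fair coin choose $\eta\in\{0,\eta_0\}$. Define $\widetilde c\in O$ by $F(\widetilde c)=F(c)+\eta$. The joint law of $(\widetilde c,x)$, with the same $F$, reproduces every observed law, as in the converse of Theorem~\ref{thm:main}. The support of $\widetilde c$ is disconnected, so it is not an affine image of $O_1$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
Treat the detector moments $y=(y_j)$ as indeterminates. Let $\zeta$ be a countable list of further indeterminates. They stand for the coefficients of $\widetilde F$ and the numbers $\langle\widetilde c^{\,\beta}\rangle_0$ and $\langle x\widetilde c^{\,\beta}\rangle_0$, with $\langle1\rangle_0=1$. The quantities
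\begin{equation}
 \mathcal E_\alpha=\partial^\alpha\bigl(\widetilde Y/\widetilde Z-Y/Z\bigr)(0)
\end{equation}
belong to $k_0[y,\zeta]$. So does the difference $\mathcal H$ between the two models' values of any one moment up to order $n$.

Let $\mathfrak p$ be a prime ideal of $k_0(y)[\zeta]$ that contains every $\mathcal E_\alpha$. The fraction field of the quotient is countable, so it embeds in $\CC$ over $k_0$. The embedding gives complex values of $y$ and $\zeta$ for which the $y_j$ are algebraically independent over $k_0$ and $\widetilde Y/\widetilde Z=Y/Z$ as formal series. Lemma~\ref{lem:rigid} applies to $\lambda=\widetilde Z/Z$. It gives $\lambda(\pi\kappa)=e^{a\cdot\pi\kappa}$ with $a=\nabla\widetilde Z(0)-\nabla Z(0)$. Hence the generating series
\begin{equation*}
 e^{-\nabla Z(0)\cdot\pi\kappa}\,Z(\pi\kappa),\qquad
 e^{-\nabla Z(0)\cdot\pi\kappa}\,Y(\pi\kappa)
\end{equation*}
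of the centred moments agree with their counterparts for the second model. Thus $\mathcal H\in\mathfrak p$.

An element of every prime containing an ideal has a power in that ideal. Clearing denominators, we obtain
\begin{equation}\label{eq:certificate}
 \Delta(y)\,\mathcal H^k=\sum_{|\alpha|\le N}\mathcal G_\alpha(y,\zeta)\,\mathcal E_\alpha ,
\end{equation}
with polynomials $\mathcal G_\alpha$ and $\Delta\ne0$ over $k_0$. There are finitely many $\mathcal H$, so we may use the same $\Delta$, $k$ and $N$ for all of them. This polynomial identity holds for every detector and proves (i).

Under the hypotheses of (ii), each entry of $\zeta$ is bounded uniformly over the second models. So are the $\mathcal G_\alpha$. For real $|\kappa|\le1/(2\Lambda)$, the derivatives of $\widetilde Y$ and $\widetilde Z$ up to order $N+1$ are uniformly bounded, and Jensen's inequality bounds $\widetilde Z$ below. The derivatives of $\widetilde R-R$ up to that order are therefore uniformly bounded on a fixed neighbourhood of $0$. Forward differences with a small step $h$ give
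\begin{equation}
 |\mathcal E_\alpha|\le C(h+\epsilon h^{-N})\qquad(|\alpha|\le N).
\end{equation}
With $h=\epsilon^{1/(N+1)}$, Eq.~\eqref{eq:certificate} proves (ii) for $\gamma=1/[k(N+1)]$.
\end{proof}

\section*{Proofs of Propositions~\ref{prop:generic} and~\ref{prop:formula}}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Fix $n$. The vectors $(\langle e^{-|c-z_l|^2}\Phi^{\alpha_j}\rangle_0)_{j\le n}$, for $l\ge1$, span $\RR^n$. If they did not, there would be a nonzero combination $\varphi$ of the $F^{\alpha_j}$ such that the finite signed measure $\varphi(u)\,\mathbb P_0(c\in du)$ has zero convolution with a Gaussian. That measure would vanish, contrary to (A2).

Choose $n$ indices $l$ that give a basis, and condition on the remaining $t_l$. Then $(y_1,\ldots,y_n)$ is an invertible affine function of $n$ independent uniform variables. Any fixed nonzero polynomial in $y_1,\ldots,y_n$ therefore vanishes with probability zero. There are only countably many polynomials over $k_0$.
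\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Both $Z$ and $Y=RZ$ are annihilated by $\partial_{s_i}+\frac12\partial_{h_i}^2$. The product rule gives
\begin{equation*}
 Z\bigl(\partial_{s_i}R+\tfrac12\partial_{h_i}^2R\bigr)+\partial_{h_i}Z\,\partial_{h_i}R=0 ,
\end{equation*}
which is \eqref{eq:formula} because $\partial_{h_i}\log Z=\langle c_i\rangle_\kappa$. If the analytic function $\partial_{h_i}R$ is not identically zero, it is nonzero on a dense subset of $\mathcal K$. By continuity, $R$ then determines $\partial_{h_i}\log Z$ everywhere. Together with $Z(0)=1$, this gives $Z(h,0)$ and $Y(h,0)$ for small $h$. These are the Laplace transforms of the law of $c$ and of its restriction to a click.
\end{proof}

\end{document}
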